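\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}

\begin{document}

\title{Quantum Releases Need Exponentially Fewer Records for Differentially Private Multi-Response Regression on Spectrally Similar Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can quantum mechanics improve the trade-off between privacy and utility for classical data, even against classical algorithms with unlimited time and memory? We prove an exponential improvement for a regression task. A curator holds $N$ records, each a table with $d$ columns, and publishes one differentially private release. An analyst later chooses vector-valued linear features and fits a Lasso model from the release. Privacy is required on all datasets. Accuracy is required when the second-moment matrices of the records agree within a constant factor. For constant accuracy and a constant number of features, a quantum release achieves pure $\epsilon$-privacy with $O(\epsilon^{-1}\log d)$ records, and $(\epsilon,\delta)$-privacy with $O(\epsilon^{-1}\log(1/\delta))$ records in every dimension. Every classical $(\epsilon,\delta)$-private release needs $\tilde\Omega(d^{1/4}/\epsilon)$ records when $1/d\le\epsilon\le1$ and $\delta\le\epsilon^2/d^2$. For inverse-polynomial $\delta$, this is tight up to logarithmic factors. The lower bound is unconditional, and the task is trivial without privacy.
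\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dmns} requires randomness, and quantum measurements supply it. Du, Hsieh, Liu, You and Tao \cite{du} proposed that quantum learners should therefore obtain privacy more cheaply than classical ones. Their test case was the private Lasso \cite{ttz}. They select coordinates by measuring a state whose amplitudes depend exponentially on the data, and they aim for a cost that does not grow with the dimension.

There are two obstacles to this program. First, with entrywise access to the data, the Lasso needs $\Omega(\sqrt d)$ quantum queries for $d$ features at small constant error \cite{cdw}. (The formal utility bound in \cite{du} contains the Lipschitz constant as an additive term.) Second, once the state is measured, the algorithm is a random map from datasets to strings. A classical computer can sample the same map if given enough time. So an algorithm with classical output can be faster, but it cannot have a better privacy--utility trade-off. This leaves the following question.

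\textit{If the curator publishes the state without measuring it, can it achieve a trade-off that no classical mechanism comes close to?}

We study this question for sparse regression. Individual $i\in[N]$ contributes a real table $\mathbf X_i$ with $d$ columns, such as a multichannel recording, normalized so that $\|\mathbf X_i\|_F=1$. Write $\Gamma_i=\mathbf X_i^\top\mathbf X_i$ and $\bar\Gamma=\frac1N\sum_i\Gamma_i$. A \emph{dictionary} of size $p$ is a list $A_0,\dots,A_p\in\R^{d\times d}$ of matrices with operator norm at most one. It defines the responses $\mathbf X_iA_0$ and the features $\mathbf X_iA_j$. The Lasso problem is
\begin{equation}\label{eq:lasso}
\min_{\|\bm\theta\|_1\le1}\mathcal L(\bm\theta):=\frac1N\sum_{i=1}^N\Big\|\mathbf X_iA_0-\sum_{j=1}^p\theta_j\mathbf X_iA_j\Big\|_F^2 .
\end{equation}
A dataset is \emph{$\kappa$-similar} if $\Gamma_i\preceq\kappa\Gamma_j$ for all $i,j$. Equivalently, the squared loss of every linear model varies by at most a factor $\kappa$ between individuals.

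\begin{table*}[t]
\centering
\caption{Records needed for excess loss $1/5$ on $2$-similar datasets, with dictionaries of constant size and $1/d\le\epsilon\le1$. The last row concerns $N$ above an absolute constant.}
\label{tab:main}
\begin{tabular}{|l|l|l|}
\hline
Privacy & Classical release & Quantum release\\ \hline
$\delta=0$ & $\tilde\Omega(d^{1/4}/\epsilon)$ & $\Theta(\log(d)/\epsilon)$\\ \hline
$d^{-O(1)}\le\delta\le\epsilon^2/d^2$ & $\tilde\Theta(d^{1/4}/\epsilon)$ & $O(\log(d)/\epsilon)$\\ \hline
$\epsilon=1$, $\delta=N^{-9}$ & $\tilde\Theta(d^{1/4})$ & $O(1)$\\ \hline
\end{tabular}
\end{table*}

\textbf{Contributions.} We answer the question with an exponential separation in the number of records.

\textit{\underline{Input/output models}.} Both kinds of curator read the same classical data. No oracle or quantum memory access is assumed.

\begin{definition}[Release scheme]\label{def:model}
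The curator sees the dataset but not the dictionary. It publishes a finite bit string (a \emph{classical release}) or a quantum state (a \emph{quantum release}). The analyst receives the release and the dictionary, and outputs $\bm\theta$ with $\|\bm\theta\|_1\le1$. Time, memory and the length of the release are unrestricted. The scheme is \emph{$(\alpha,\kappa,p)$-accurate} if, for every $\kappa$-similar dataset and every dictionary of size $p$, the excess loss in Eqn.~(\ref{eq:lasso}) is at most $\alpha$ with probability at least $2/3$.
\end{definition}

\begin{theorem}[Informal, see Theorem \ref{thm:q}]
For constant $\alpha$, $\kappa$ and $p$, accurate quantum schemes exist that are $(\epsilon,0)$-DP with $N=O(\log(d)/\epsilon)$, and $(\epsilon,\delta)$-DP with $N=O(\log(1/\delta)/\epsilon)$. For growing $p$, pure privacy is achieved with $N=\mathrm{polylog}(p,d)/\epsilon$.
\end{theorem}

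\begin{theorem}[Informal, see Theorems \ref{thm:c} and \ref{thm:match}]
Let $1/d\le\epsilon\le1$ and $\delta\le\epsilon^2/d^2$. Every $(1/5,2,1)$-accurate classical $(\epsilon,\delta)$-DP scheme has $N=\tilde\Omega(d^{1/4}/\epsilon)$. This is tight up to factors polylogarithmic in $d$ and $1/\delta$.
\end{theorem}

Table \ref{tab:main} collects these bounds. Three features are worth noting.
\begin{itemize}
\item \textbf{Privacy is the only source of the advantage.} Without it, the classical curator publishes the dataset.
\item \textbf{The quantum scheme meets the stronger definition.} It has pure privacy against all measurements, while the classical scheme may use approximate privacy.
\item \textbf{The cost can be dimension independent.} For $\delta>0$, the property sought in \cite{du} for the runtime holds for the number of records.
\end{itemize}

The quantum scheme is short. Replacing one of $N$ similar matrices changes their average by a factor $1+O(1/N)$ in the semidefinite order, and for a density matrix this relation is exactly pure privacy. A weighting step extends the guarantee to all datasets.

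Most of the work is in the classical lower bound. Approximate privacy does not limit the information in a release, because any function of the data that is stable under a few replacements can be published in full \cite{ts}. We therefore need data that are stable in the semidefinite order but have no useful stable classical description. We use a chain of subspaces $V_1\subset\dots\subset V_r$, in which each record perturbs every $V_l$ mainly inside $V_{l+1}$. Privacy limits what a classical release says about one subspace given all the others. A resampling argument turns these local limits into a limit for the whole chain. We then show that so little classical information cannot help the analyst.

\section{Related work}

\textit{\underline{Quantum advantages in regression}.} The algorithms in \cite{du,cdw} concern runtime. Zhao et al.\ \cite{zhao} prove exponential savings in memory for learning from classical data. Such advantages disappear when the classical learner has unlimited time and memory.

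\textit{\underline{Quantum privacy}.} Quantum DP was developed in \cite{zy,ar,hrf}. The closest results known to us concern quantum encodings of classical data in the local model. Yoshida \cite{yoshida} showed that such encodings need not be post-processings of equally private classical mechanisms. Nam et al.\ \cite{nam} obtained constant-factor gains in hypothesis testing. Alabi and Khabiboulline \cite{ak} obtain an advantage for two-party protocols between honest parties. We know of no earlier superpolynomial separation in sample size between quantum and classical releases in the central model.

\textit{\underline{Ideas used in the proofs}.} The analyst's hard query is a mixed-state form of the vector-in-subspace problem \cite{raz,kr}. Pure classical DP is tied to one-way communication \cite{fx}, so that problem readily gives a separation against \emph{pure} classical DP: give every individual the same vector. This fails against approximate DP, since the common vector is stable.

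Our weights are those of FriendlyCore \cite{friendly} and of Ashtiani and Liaw \cite{al}, combined with an exponential factor as in \cite{mt,du}. Lemma \ref{lem:score} is in the line of fingerprinting, score and Fisher information bounds \cite{buv,cwz,bco}. Passing from Fisher information to mutual information by a log-Sobolev inequality is also known \cite{alpc}. Lemma \ref{lem:global} is a quantitative statement that common information cannot be extracted \cite{gk}, proved with conditionally independent copies as in \cite{zhangyeung}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_H$ for the orthogonal projector onto $H$. Information is measured in nats. Throughout, $d\ge2$, $\kappa\ge1$, $0<\epsilon\le1$, $0\le\delta\le1/2$ and $0<\alpha\le1/2$.

\subsection{Differential privacy}

\begin{definition}
A quantum release $D\mapsto\sigma_D$ is $(\epsilon,\delta)$-DP if
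$\Tr(\Pi\sigma_D)\le e^\epsilon\Tr(\Pi\sigma_{D'})+\delta$
for every $0\preceq\Pi\preceq\Id$ and all datasets $D,D'$ that differ in one record. For a classical release, the same inequality is required for the probability of every set of strings. The datasets need not be similar.
\end{definition}

For $\delta=0$, the quantum condition is $\sigma_D\preceq e^\epsilon\sigma_{D'}$.

\subsection{Quantum computation}

If $M$ is symmetric and $\|M\|\le1$, the measurement $\{(\Id\pm M)/2\}$ on a state $\rho$ returns a sign with mean $\Tr(M\rho)$. For many observables we use shadow tomography.

\begin{prop}[\cite{bo}]\label{prop:shadow}
The expectations of $Q$ observables of norm at most one in a $d$-dimensional state can all be estimated within $\alpha$, with probability $2/3$, from $O((\ln^2Q+L)L\ln(d)/\alpha^4)$ copies, where $L=\ln(3\ln(d)/\alpha)$.
\end{prop}

\subsection{Probabilistic tools}

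\begin{prop}[\cite{ds}]\label{prop:gauss}
Let $Y$ be a standard Gaussian $a\times b$ matrix with $a\ge b$. Each of the bounds $\|Y\|\le\sqrt a+\sqrt b+t$ and $s_{\min}(Y)\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$.
\end{prop}

\begin{prop}[Log-Sobolev inequality, {\cite[Ch.~5]{meckes}}]\label{prop:lsi}
Give $SO(h)$, $h\ge3$, its Haar measure and the Frobenius metric. For smooth $F>0$,
\[
\Ent F:=\E\Big[F\ln\frac F{\E F}\Big]\le\frac2{h-2}\,\E\big[F\|\nabla\ln F\|^2\big].
\]
\end{prop}

\begin{prop}[Hypercontractivity, \cite{nelson}]\label{prop:hyper}
Let $\xi,\xi'$ be jointly Gaussian vectors, each with the standard law $\gamma$, such that $\|\E\,\xi\xi'^\top\|\le1/3$. Then $\Pr(\xi\in\mathcal A,\ \xi'\in\mathcal A)\le\gamma(\mathcal A)^{3/2}$ for every measurable $\mathcal A$.
\end{prop}

\section{Quantum private release}

Call two records \emph{friends} if $\kappa^{-1}\Gamma_j\preceq\Gamma_i\preceq\kappa\Gamma_j$. The curator runs Alg.~\ref{alg:q}.

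\begin{algorithm}[h]
\caption{Quantum private release}\label{alg:q}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a dataset $D$, parameters $\kappa,\delta$, and a number of copies $k$.
\STATE Let $c_i$ be the number of friends of record $i$, itself included, and set $w_i=\max\{0,4c_i/N-3\}$.
\STATE Set $w_D=\sum_iw_i$ and $B_D=\frac1N\sum_iw_i\Gamma_i$.
\STATE If $\delta=0$, set $S_D=d^{\,2w_D/N-1}B_D+\Id_d$.
\STATE If $\delta>0$, set $t=k/\delta$ and $S_D=t^{\,4w_D/N-3}B_D\oplus1$.
\STATE \textbf{Output:} $k$ copies of the state $\rho_D=S_D/\Tr S_D$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:weights}
Let $N\ge2$ and let $D,D'$ differ in one record. Then $|w_D-w_{D'}|\le5$ and $B_D\preceq B_{D'}+\frac5N\Id$. If $w_{D'}>0$, then also $B_D\preceq(1+5\kappa^2/w_{D'})B_{D'}$.
\end{lemma}

\begin{proof}
The weight of each of the $N-1$ shared records changes by at most $4/N$. The remaining weight lies in $[0,1]$. Hence $|w_D-w_{D'}|\le5$ and
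\[
B_D-B_{D'}\preceq\frac1N\sum_ia_i\Gamma_i,\qquad a_i\ge0,\quad\sum_ia_i\le5,
\]
where $a_i>0$ only for records of positive weight in $D$. Since $\Gamma_i\preceq\Id$, the additive bound follows.

A record of positive weight in either dataset has more than $3N/4-1$ friends among the shared records. Any two such records therefore have a common friend. So if $a_i>0$, then $\Gamma_i\preceq\kappa^2\Gamma'_j$ for every record $j$ of positive weight in $D'$. Averaging with the weights of $D'$ gives $\Gamma_i\preceq\kappa^2NB_{D'}/w_{D'}$, which proves the last bound.
\end{proof}

\begin{theorem}[Privacy and utility]\label{thm:q}
Alg.~\ref{alg:q} is $(\epsilon,\delta)$-DP if
\[
N\ge\begin{cases}20k(\kappa^2+\ln d)/\epsilon,&\delta=0,\\
40k(\kappa^2+\ln(k/\delta))/\epsilon,&\delta>0.\end{cases}
\]
It gives an $(\alpha,\kappa,p)$-accurate scheme with either of the choices
\[
k=O\Big(\frac{p^2\ln(2p)}{\alpha^2}\Big),\qquad
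k=\tilde O\Big(\frac{\ln^2(2p)\ln d}{\alpha^4}\Big),
\]
where $\tilde O$ hides powers of $\ln(3\ln(d)/\alpha)$. The release has at most $k\lceil\log_2(d+1)\rceil$ qubits.
\end{theorem}

\begin{proof}
\textit{Pure privacy.} By Lemma \ref{lem:weights}, the scalar $d^{\,2w_D/N-1}$ changes by a factor at most $d^{10/N}$ between neighbors. If $w_{D'}\ge N/2$, the multiplicative bound gives
\[
S_D\preceq d^{10/N}(1+10\kappa^2/N)S_{D'} .
\]
If $w_{D'}<N/2$, the scalar for $D'$ is at most one. The additive bound and $\Id\preceq S_{D'}$ then give $S_D\preceq d^{10/N}(1+5/N)S_{D'}$. The same estimates hold with $D$ and $D'$ exchanged, which controls the ratio of the traces. Thus
\begin{equation}\label{eq:percopy}
\rho_D\preceq e^{\epsilon_0}\rho_{D'},\qquad\epsilon_0=20(\kappa^2+\ln d)/N ,
\end{equation}
and so $\rho_D^{\otimes k}\preceq e^{k\epsilon_0}\rho_{D'}^{\otimes k}$.

\textit{Approximate privacy.} If $w_D,w_{D'}\ge N/4$, the same calculation gives $\rho_D\preceq e^{40(\kappa^2+\ln t)/N}\rho_{D'}$. Otherwise both totals are at most $N/4+5\le N/2$. In that case both releases are mixtures that give weight at least $1-k/t$ to the $k$-th tensor power of the last basis state. Their trace distance is at most $k/t=\delta$.

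\textit{Utility.} On a $\kappa$-similar dataset, all $w_i$ equal one. Hence
\[
\rho_D=\tfrac12\big(\bar\Gamma+\Id/d\big)\quad\text{or}\quad\rho_D=(t\bar\Gamma\oplus1)/(t+1).
\]
In both cases, an estimate of $\Tr(M\rho_D)$ within $\alpha/16$ gives $\Tr(M\bar\Gamma)$ within $\alpha/8$. Put $\tilde{\bm\theta}=(1,-\bm\theta)$ and $M_{jl}=(A_jA_l^\top+A_lA_j^\top)/2$. Then $\|M_{jl}\|\le1$ and
\[
\mathcal L(\bm\theta)=\sum_{j,l=0}^p\tilde\theta_j\tilde\theta_l\Tr(M_{jl}\bar\Gamma).
\]
The analyst estimates these $(p+1)^2$ traces, either by separate measurements and Hoeffding's inequality, or by Proposition \ref{prop:shadow}. Since $\|\tilde{\bm\theta}\|_1\le2$, the estimated loss is uniformly within $\alpha/2$ of $\mathcal L$. Its minimizer has excess loss at most $\alpha$.
\end{proof}

\section{Classical private release}

\begin{theorem}[Classical lower bound]\label{thm:c}
There is an absolute constant $c>0$ with the following property. If $1/d\le\epsilon\le1$ and $\delta\le\epsilon^2/d^2$, then every $(1/5,2,1)$-accurate classical $(\epsilon,\delta)$-DP scheme has
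\[
N\ge\frac{c\,d^{1/4}}{\epsilon\ln^{21}d}.
\]
\end{theorem}

By decreasing $c$, we may assume that $d$ is large. Let $r$ be the largest integer with $2(2r^6)^{2r}\le d$, and put
\[
K=2r^6,\quad m=K^r,\quad m_j=mK^{j-1},\quad n=\sum_{j=1}^{r+1}m_j .
\]
Then $n$ is even, $m^2\le n\le2m^2\le d=O(r^{12}m^2)$, and $r\le\ln d$. It therefore suffices to refute the assumption
\begin{equation}\label{eq:assume}
N\epsilon\le\sqrt m/K^3 ,
\end{equation}
which we make from now on. It implies $N\le d^2$. We work in $\R^n$ and pad with zeros. The notation $o(1)$ refers to $d\to\infty$.

\subsection{The hard instance}

Split $[n]$ into consecutive blocks of sizes $m_1,\dots,m_{r+1}$. Let $\Lambda$ be diagonal, with value $K^{-2j}$ on block $j$. For $U\in O(n)$, let $V_j$ be the span of its first $j$ blocks of columns. We call $V=(V_1,\dots,V_r)$ the \emph{flag} of $U$.

\textit{\underline{Records}.} Let $W_1,\dots,W_N$ be $n\times n$ matrices with independent centered Gaussian entries. An entry in row block $l$ and column block $j$ has variance
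\[
v_{lj}=\frac{K^{-3\max\{l-j,0\}}}{Km_j}.
\]
Given $U$, set
\[
Y_i=U(\Id+W_i),\quad\Gamma_i=\frac{Y_i\Lambda Y_i^\top}{\Tr(Y_i\Lambda Y_i^\top)},\quad\mathbf X_i=\Gamma_i^{1/2}.
\]
A block-diagonal orthogonal matrix $O$ commutes with $\Lambda$, and $OW_iO^\top$ has the law of $W_i$. So the law of the records depends on $U$ only through $V$.

\textit{\underline{The flag and the query}.} Draw a uniform subspace $H\subset\R^n$ of dimension $n/2$. Let $G^\circ\in\R^{n\times m}$ be a uniform orthonormal $m$-frame in $H$, multiplied on the right by the square root of an independent $m\times m$ Wishart matrix with $n$ degrees of freedom. Marginally, $G^\circ$ is a standard Gaussian matrix. With an independent standard Gaussian $\Xi$, put
\[
G_1=(G^\circ+\Xi)/\sqrt2 .
\]
Append independent standard Gaussian blocks $G_j\in\R^{n\times m_j}$ to form $G=(G_1,\dots,G_r)$. Then $G$ has the standard Gaussian law $\gamma$. Let $V_j$ be the span of its first $j$ blocks, so that $V$ is a uniform flag, and take any $U$ with this flag.

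Finally, draw a uniform sign $b$. The dictionary is
\[
A_0=\Id,\qquad A_1=b(2P_H-\Id).
\]

\begin{lemma}\label{lem:instance}
With probability $1-o(1)$, the dataset is $2$-similar and every $\theta$ of excess loss at most $1/5$ has sign $b$.
\end{lemma}

\begin{proof}
Put $\tilde W_i=\Lambda^{-1/2}W_i\Lambda^{1/2}$. Its $(l,j)$ block has entries of variance $v_{lj}K^{2(l-j)}\le1/(K\max\{m_l,m_j\})$. By Proposition \ref{prop:gauss}, all blocks of all $\tilde W_i$ have norm at most $3/\sqrt K$, except with probability $N(r+1)^2e^{-m/2}=o(1)$. Then $\|\tilde W_i\|\le3(r+1)/\sqrt K=o(1)$. We also have
\[
Y_i\Lambda Y_i^\top=U\Lambda^{1/2}(\Id+\tilde W_i)(\Id+\tilde W_i)^\top\Lambda^{1/2}U^\top .
\]
So every $\Gamma_i$ lies between $(1-o(1))\Sigma$ and $(1+o(1))\Sigma$, where $\Sigma=U\Lambda U^\top/\Tr\Lambda$. This proves similarity. The first block carries a fraction $1-O(1/K)$ of $\Tr\Lambda$. Hence $\bar\Gamma$ is within $o(1)$ of $P_{V_1}/m$ in trace norm.

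With probability $1-o(1)$, we have $\|G_1\|_F^2=(1+o(1))nm$, $\|G_1\|^2=(1+o(1))n$, and
\[
\|(\Id-P_H)G_1\|_F^2=\tfrac12\|(\Id-P_H)\Xi\|_F^2=(1+o(1))\frac{nm}4 .
\]
Since $P_{V_1}\succeq G_1G_1^\top/\|G_1\|^2$, it follows that $\Tr(P_HP_{V_1})\ge(3/4-o(1))m$. Thus $\theta^*:=\Tr(A_1\bar\Gamma)$ satisfies $b\theta^*\ge1/2-o(1)$. As $A_1^2=\Id$, the loss is $1-2\theta\theta^*+\theta^2$, and the excess loss is $(\theta-\theta^*)^2$. The claim follows from $\sqrt{1/5}<1/2$.
\end{proof}

Let $Z$ be the classical release. Write $q_V(z)=\Pr(Z=z\mid V)$ and $q(z)=\Pr(Z=z)$, and discard the strings with $q(z)=0$. The $Y_i$ are nondegenerate Gaussians, so each remaining $q_V(z)$ is a smooth positive function of $U$.

\subsection{Information about one subspace}

\begin{lemma}\label{lem:score}
Let $Z$ be an $(\epsilon,\delta)$-DP classical release computed from i.i.d.\ records $Y_1,\dots,Y_N$. Let $S(Y_i)\in\R^{n'}$ have mean zero and covariance at most $\nu\Id$. Then
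\[
\E\Big\|\E\Big[\sum_iS(Y_i)\,\Big|\,Z\Big]\Big\|^2\le8\nu N^2(\epsilon^2+\delta n').
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $\pi(z)=\Pr(Z=z)$ and $\ell(y,z)=\Pr(Z=z\mid Y_i=y)/\pi(z)$. Write $\ell-1=a+a'$, where $1+a$ is $\ell$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then $|a|\le2\epsilon$. Privacy in both directions gives $\sum_z\pi(z)|a'(y,z)|\le2\delta$ for every $y$. For every $z$ we have $\E_y|a'|\le\E_y|\ell-1|\le2$, where $\E_y$ averages over the law of $Y_i$.

Now $\E[S(Y_i)\mid Z=z]=\E_y[aS]+\E_y[a'S]$. By Cauchy--Schwarz,
\[
\|\E_y[aS]\|^2\le4\epsilon^2\nu,\qquad\|\E_y[a'S]\|^2\le2\,\E_y\big[|a'|\,\|S\|^2\big].
\]
The average of the last expression over $z\sim\pi$ is at most $4\delta\nu n'$. Hence $\E\|\E[S(Y_i)\mid Z]\|^2\le8\nu(\epsilon^2+\delta n')$. Sum over $i$ with the triangle inequality in $L^2$.
\end{proof}

Let $V_{-l}$ denote the flag with $V_l$ omitted.

\begin{lemma}\label{lem:local}
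For every $l\in[r]$, we have $I(Z;V_l\mid V_{-l})\le J:=32K^3N^2\epsilon^2$.
\end{lemma}

\begin{proof}
For $\omega\in\R^{m_{l+1}\times m_l}$, let $\Omega$ be the antisymmetric matrix with $\omega$ in block $(l+1,l)$, with $-\omega^\top$ in block $(l,l+1)$, and with zeros elsewhere. Fix $U$. Let $S(Y_i)$ be the score, at $\omega=0$, of the law of $Y_i$ under the parameter $Ue^\Omega$. We bound its covariance, which is the Fisher information.

The columns of $Y_i$ are independent. Column $a$ in block $j$ has mean $Ue_a$ and covariance $UD_jU^\top$, where $D_j$ is diagonal with value $v_{l'j}$ on block $l'$. For a Gaussian with mean $\mu$ and covariance $C$, the Fisher information along a path is $\dot\mu^\top C^{-1}\dot\mu+\frac12\Tr((C^{-1}\dot C)^2)$. In direction $\omega$, the means contribute
\[
\Big(\frac1{v_{l+1,l}}+\frac1{v_{l,l+1}}\Big)\|\omega\|_F^2=(K^3+K)m_{l+1}\|\omega\|_F^2 .
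\]
The covariance of one column in block $j$ contributes
\[
\frac{(v_{lj}-v_{l+1,j})^2}{v_{lj}\,v_{l+1,j}}\|\omega\|_F^2 .
\]
This is zero for $j>l$, and at most $K^3\|\omega\|_F^2$ for $j\le l$. There are at most $2m_l=2m_{l+1}/K$ columns with $j\le l$. So the covariance of $S$ is at most $\nu\Id$, with $\nu=2K^3m_{l+1}$.

We have $\nabla_\omega\ln q_V(z)=\E[\sum_iS(Y_i)\mid Z=z,U]$. Since $\delta d^2\le\epsilon^2$, Lemma \ref{lem:score} gives, for every $U$,
\begin{equation}\label{eq:fisher}
\sum_zq_V(z)\|\nabla_\omega\ln q_V(z)\|_F^2\le32K^3m_{l+1}N^2\epsilon^2 .
\end{equation}

Let $h=m_l+m_{l+1}$, and let $O$ be Haar distributed in the copy of $SO(h)$ that acts on blocks $l$ and $l+1$. The flag of $UO$ has the conditional law of $V$ given $V_{-l}$. As a function of $O$, $q_V(z)$ has zero derivative in the block-diagonal directions. Since $\|\Omega\|_F^2=2\|\omega\|_F^2$, the squared gradient of its logarithm is $\frac12\|\nabla_\omega\ln q_V(z)\|_F^2$. Finally,
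\[
I(Z;V_l\mid V_{-l})=\E_U\sum_z\Ent_O q_V(z).
\]
Proposition \ref{prop:lsi}, Eqn.~(\ref{eq:fisher}) and $h-2\ge m_{l+1}$ finish the proof.
\end{proof}

\subsection{Information about the whole flag}

The subspaces $V_l$ are strongly dependent, so the bounds of Lemma \ref{lem:local} cannot simply be added. Instead we resample the subspaces one at a time, in an order that nearly erases the original flag. Let $f_z(G)=q_V(z)/q(z)$ be the posterior density of $G$ with respect to $\gamma$.

\begin{lemma}\label{lem:global}
Let $s=m/K$. Then $\beta:=\Pr(f_Z(G)\ge e^s)=o(1)$.
\end{lemma}

\begin{proof}
\textit{Reference moves.} For $l<r$, move $l$ replaces $G$ by $GO_l$, where $O_l$ is a fresh Haar orthogonal matrix acting on blocks $l$ and $l+1$. Move $r$ replaces $G_r$ by a fresh standard Gaussian block. Each move $l$ resamples $G$ from $\gamma$ conditionally on a $\sigma$-algebra $\mathcal F_l$. For $l<r$ this is generated by the orbit of $G$, and for $l=r$ by the other blocks. In both cases $V_{-l}$ is $\mathcal F_l$-measurable.

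Phase $j$ consists of the moves $j,j+1,\dots,r$. The \emph{schedule} runs the phases $j=r,r-1,\dots,1$, and then repeats its whole list of moves in reverse order. It has at most $2r^2$ moves. Let $G'$ be the final matrix.

\textit{The schedule nearly erases $G$.} Fix the rotations, and let $P_j$ be the coordinate projector onto block $j$. At every time, the current matrix equals $GT$ plus a Gaussian matrix independent of $G$. Initially $T=\Id$. Move $l<r$ multiplies $T$ on the right by $O_l$, and move $r$ multiplies it by $\Id-P_r$.

Call the rotations \emph{good} if every $O_l$ in the first half of the schedule satisfies $\|P_lO_lP_l\|\le6/\sqrt K$. The first $m_l$ columns of a Haar matrix of order $m_l+m_{l+1}$ have the law of $Y(Y^\top Y)^{-1/2}$, with $Y$ standard Gaussian. Apply Proposition \ref{prop:gauss} to $Y$ and to its top square block. The corner then has norm at most $3/(\sqrt K-2)$, except with probability $2e^{-m/2}$. So the rotations are good except with probability $2r^2e^{-m/2}$.

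Phase $j$ multiplies $T$ by $R_j=O_j\cdots O_{r-1}(\Id-P_r)$. Expand $P_lO_l=P_lO_lP_l+P_lO_lP_{l+1}$ successively for $l=j,\dots,r-1$, and use $P_r(\Id-P_r)=0$. For good rotations this gives $\|P_jR_j\|\le6r/\sqrt K$. The contraction $R_j$ commutes with $P_{\ge j}=P_j+\dots+P_r$, and $\|T\|\le1$. Therefore
\[
\|TR_jP_{\ge j}\|\le\|TP_{\ge j+1}\|+6r/\sqrt K .
\]
By induction, $\|T\|\le6r^2/\sqrt K\le1/3$ after the first half. The second half cannot increase this norm. Hence, for $G\sim\gamma$ and fixed good rotations, Proposition \ref{prop:hyper} applies to $(G,G')$.

\textit{Two laws on paths.} Start from the true joint law of $(Z,G)$. Under $\mathbb Q$, run the schedule with the reference moves. Under $\mathbb P$, let move $l$ resample conditionally on $\mathcal F_l$ from the posterior $f_Z\gamma$ instead of from $\gamma$.

Under $\mathbb P$, the joint law of $Z$ and the current matrix never changes. The density of a posterior move with respect to the reference move is $f_Z/\E_\gamma[f_Z\mid\mathcal F_l]$. The mean of its logarithm is
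\[
\E\KL\big(q_V\,\|\,\E[q_V\mid\mathcal F_l]\big)\le\E\KL\big(q_V\,\|\,\E[q_V\mid V_{-l}]\big),
\]
because the conditional mean minimizes the average divergence among $\mathcal F_l$-measurable distributions. The right side is $I(Z;V_l\mid V_{-l})$. By Lemma \ref{lem:local} and the chain rule,
\begin{equation}\label{eq:path}
\KL(\mathbb P\,\|\,\mathbb Q)\le2r^2J .
\end{equation}

\textit{A distinguishing event.} Let
\[
\mathcal B=\{f_Z(G')\ge f_Z(G)\ge e^s\}.
\]
Each posterior move is reversible, and the schedule is a palindrome. So under $\mathbb P$, the matrices $G$ and $G'$ are conditionally i.i.d.\ given $Z$ and the midpoint of the path. By symmetry and Jensen's inequality, $\mathbb P(\mathcal B)\ge\beta^2/2$.

To bound $\mathbb Q(\mathcal B)$, fix $z$ and good rotations. The set $\mathcal A_u=\{f_z\ge e^u\}$ has $\gamma(\mathcal A_u)\le e^{-u}$. On the part of $\mathcal B$ where $e^u\le f_z(G)<e^{u+1}$, both $G$ and $G'$ lie in $\mathcal A_u$. By Proposition \ref{prop:hyper}, this part has conditional probability at most $e^{u+1}e^{-3u/2}$. Summing over $u=s,s+1,\dots$ gives
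\[
\mathbb Q(\mathcal B)\le2r^2e^{-m/2}+7e^{-s/2}\le e^{-s/3}.
\]

Data processing gives $\mathbb P(\mathcal B)\ln(1/\mathbb Q(\mathcal B))\le\KL(\mathbb P\|\mathbb Q)+1$. By Eqn.~(\ref{eq:assume}), $J\le32m/K^3$. With Eqn.~(\ref{eq:path}), we obtain
\[
\beta^2\le\frac{6(2r^2J+1)}s\le\frac{384r^2}{K^2}+\frac{6K}m=o(1).\qedhere
\]
\end{proof}

\subsection{The release is nearly independent of the query}

\begin{lemma}\label{lem:query}
The law of $(Z,H)$ is within total variation distance $o(1)$ of the product of its marginals.
\end{lemma}

\begin{proof}
Fix $z$. All expectations below are under the prior. Put
\[
\psi(G_1)=1+\E[\min\{f_z(G),e^s\}\mid G_1],
\]
and $F_z(H)=\E[\psi(G_1)\mid H]$. Then $1\le\psi\le2e^s$. We show that $\ln F_z$ varies slowly under rotations of $H$.

Let $\Omega$ be antisymmetric with $\|\Omega\|_F=1$. Rotating $H$ rotates the conditional law of $G^\circ$ in the same way. Differentiating the Gaussian density of $G_1$ given $G^\circ$ yields
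\[
\frac{d}{dt}F_z(e^{t\Omega}H)\Big|_{t=0}=\E[\psi(G_1)\,\zeta\mid H],\qquad\zeta=\langle\Omega G^\circ,\Xi\rangle .
\]
Write $\|\cdot\|_{L^a}$ for norms conditional on $H$. Since $\psi/F_z(H)$ is a probability density bounded by $2e^s$, the derivative of $\ln F_z$ has absolute value at most
\[
(2e^s)^{1/(2s)}\|\zeta\|_{L^{2s}}\le3\|\zeta\|_{L^{2s}} .
\]

For a fixed unit vector $u$, the conditional law of $\|u^\top G^\circ\|^2$ is that of $\|P_Hu\|^2\eta$, where $\eta\ge0$ has a law that depends on neither $u$ nor $H$. Unconditionally, $\|u^\top G^\circ\|^2$ is chi-squared with $m$ degrees of freedom, and $\E\|P_Hu\|^2=1/2$. By Jensen's inequality,
\[
2^{-s}\,\E\eta^s\le\E(\chi^2_m)^s\le(m+2s)^s .
\]
Thus $\|\eta\|_{L^s}\le6m$. By the singular value decomposition of $\Omega$, the variable $\|\Omega G^\circ\|_F^2$ is a convex combination of variables $\|u^\top G^\circ\|^2$. So its $L^s$ norm is also at most $6m$. Given $G^\circ$, the variable $\zeta$ is centered Gaussian with variance $\|\Omega G^\circ\|_F^2$. Hence $\|\zeta\|_{L^{2s}}^2\le12sm$, and
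\[
\|\nabla\ln F_z\|^2\le108\,sm .
\]

Since $sm\le n/K$, Proposition \ref{prop:lsi} on $SO(n)$ gives $\Ent F_z=O(1/K)\,\E F_z$. As $\E F_z\le2$, Pinsker's inequality gives $\E|F_z-\E F_z|=O(K^{-1/2})$, uniformly in $z$.

The density of $(Z,H)$ with respect to the product of its marginals is $\E[f_z(G)\mid H]$. Truncating at $e^s$ removes total mass at most $\beta$. Therefore
\[
\sum_zq(z)\,\E\big|\E[f_z(G)\mid H]-1\big|\le2\beta+O(K^{-1/2}),
\]
which is $o(1)$ by Lemma \ref{lem:global}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:c}]
Assume Eqn.~(\ref{eq:assume}). By Lemma \ref{lem:instance} and accuracy, the analyst finds $b$ from $(Z,A_1)$ with probability at least $2/3-o(1)$. Since $H^\perp$ is also uniform, $A_1$ is independent of $b$. If $Z$ and $H$ were independent, the pair $(Z,A_1)$ would be independent of $b$ as well. By Lemma \ref{lem:query}, the analyst therefore succeeds with probability at most $1/2+o(1)$. This is a contradiction for large $d$.
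\end{proof}

The restriction on $\delta$ can be expressed in terms of $N$ alone.

\begin{corollary}\label{cor:delta}
For $N$ above an absolute constant, a $(1/5,2,1)$-accurate $(1,N^{-9})$-DP quantum scheme exists in every dimension $d$. A classical one exists only if $N\ge c\,d^{1/4}/\ln^{21}d$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:q}. For the second, padding with zeros turns the scheme into one for dimension $d'=\min\{d,\lfloor N^{9/2}\rfloor\}$. Theorem \ref{thm:c} applies to $d'$ and gives $N\ge c\,d'^{1/4}/\ln^{21}d'$. For large $N$ this rules out $d'=\lfloor N^{9/2}\rfloor$, so $d'=d$.
\end{proof}

The next theorem supplies the remaining entries of Table \ref{tab:main}. Its proof is in the Appendix.

\begin{theorem}[Matching bounds]\label{thm:match}
(a) For $\delta>0$, there is an $(\alpha,\kappa,p)$-accurate classical $(\epsilon,\delta)$-DP scheme with
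\[
N=O\Big(\frac{d^{1/4}(\kappa^2+\ln d)\sqrt{\ln(2p)}\,\ln(1/\delta)}{\alpha\epsilon}\Big).
\]
(b) Every $(1/5,2,1)$-accurate quantum $(\epsilon,0)$-DP scheme has $N=\Omega(\ln(d)/\epsilon)$.
\end{theorem}

\begin{remark}\normalfont
Two features of the task are needed for the separation. If the curator knew the dictionary, it could publish the $(p+1)^2$ traces with Laplace noise. If all features and responses were scalar, so that each $A_j$ had rank one, adding Gaussian noise to the entries of $\bar\Gamma$ would suffice. Neither approach has a cost that depends on $d$.
\end{remark}

\section{Applications}

The release can be given to an untrusted quantum computer, because privacy holds against every measurement on all copies together. That computer can use the copies coherently at no further privacy cost, for example to implement $e^{-it\rho_D}$ approximately \cite{lmr}.

Theorem \ref{thm:c} also shows that this access cannot be obtained by first privatizing the data classically. For the parameters of that theorem and with fewer records than its bound, no classical $(\epsilon,\delta)$-DP string allows anyone to prepare the state of Alg.~\ref{alg:q}. Otherwise the analyst could prepare the state from the string and solve the task.

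\section{Conclusion}

For multi-response Lasso on spectrally similar records, with features chosen after the release, a purely private quantum release needs exponentially fewer records than any classical release with $\delta\le\epsilon^2/d^2$. This gives an information-theoretic form of the proposal in \cite{du} that quantum mechanics makes privacy cheaper. The bounds are asymptotic, and we have not optimized their logarithmic factors. It remains open whether the classical bound extends to all $\delta=o(1/N)$, and whether a comparable separation holds when each record is a single vector.

\appendix[Proof of Theorem \ref{thm:match}]

\textit{Part (a).} We publish a noisy classical sketch of the state, in the spirit of \cite{raz,gs}. Take $\rho_D$ and $\epsilon_0\le1$ from Eqn.~(\ref{eq:percopy}). For neighbors, put $\Delta=\rho_D^{1/2}-\rho_{D'}^{1/2}$ and $R=\epsilon_0\rho_{D'}^{1/2}$. Operator monotonicity of the square root gives $-R\preceq\Delta\preceq R$. So $\Tr((R-\Delta)(R+\Delta))\ge0$, that is, $\|\Delta\|_F\le\epsilon_0$.

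Let $\tau=d^{-1/4}$. The curator publishes $k$ independent pairs
\[
u=\rho_D^{1/2}g+\tau\xi,\qquad u'=\rho_D^{1/2}g+\tau\xi',
\]
where $g,\xi,\xi'$ are independent standard Gaussian vectors. Given the vectors $g$, this is a Gaussian mechanism. For fixed neighbors, Gaussian concentration shows that its mean moves by $O(\epsilon_0\sqrt{k+\ln(1/\delta)})$, except with probability $\delta/2$. So the release is $(\epsilon,\delta)$-DP once $\epsilon_0\sqrt k\ln(1/\delta)$ is at most a small constant times $\epsilon\tau$.

For symmetric $M$ with $\|M\|\le1$, the variable $u^\top Mu'$ has mean $\Tr(M\rho_D)$ and second moment at most $3+2\tau^2+\tau^4d\le6$. By the median of means, $k=O(\ln(2p)/\alpha^2)$ pairs estimate all the traces needed in Theorem \ref{thm:q}. Rounding to finite precision preserves privacy and changes the error by an arbitrarily small amount. Substituting $\epsilon_0$ gives the bound.

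\textit{Part (b).} Let $h=\lfloor\log_2d\rfloor$, and index basis vectors by strings $a\in\{0,1\}^h$. Let $\sigma_a$ be the release on $N$ copies of the one-row table $e_a^\top$. Take $A_0=\Id$, and let $A_1$ be diagonal with entry $(-1)^{a'_j}$ at each index $a'$. An accurate analyst then recovers the bit $a_j$ with probability $2/3$. By the random access code bound \cite{nayak}, the Holevo information of the uniform ensemble $\{\sigma_a\}$ is $\Omega(h)$.

Group privacy gives $\sigma_a\preceq e^{\epsilon N}\sigma_0$. So the relative entropy of each $\sigma_a$ with respect to $\sigma_0$ is at most $\epsilon N$. This also bounds the Holevo information, and hence $\epsilon N=\Omega(\ln d)$. \qed

\end{document}
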